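# Can the Best Predictor of a Gaussian Process Be Learned? A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Györfi and Sancetta (2014) asked whether a single prediction rule can learn the conditional mean of every stationary ergodic Gaussian process, with an error that tends to zero almost surely. We show that none can. Every rule has almost surely unbounded error on some process with summable covariances that is arbitrarily close to white noise. We then determine how much memory can be tolerated. Let $\tau(k)$ be the excess risk of the best linear predictor with $k$ lags and coefficients of total size at most $k$. On the class $\{\tau\le\psi\}$, strongly consistent prediction is possible if and only if $\psi(k)\log k\to0$. One rule succeeds on all such classes, with no assumption of mixing, ergodicity or a spectral density. Its error is $o(\sqrt{\log n})$ on every centered stationary Gaussian process, and no smaller rate holds universally.

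## 1 Introduction

Universal prediction is the problem of forecasting a process of unknown law from one trajectory. After observing $Y_1,\dots,Y_n$, the ideal forecast is $m_n=\mathbb E[Y_{n+1}\mid Y_1,\dots,Y_n]$. Cover (1975) asked whether it can be learned.

For bounded stationary ergodic processes, the answer depends on how the error is measured. Its time average can be made to vanish almost surely (Algoet, 1994). The error at the final position cannot, even for binary data (Bailey, 1976; Ryabko, 1988).

These counterexamples do not cover Gaussian processes, where $m_n$ is linear in the data. Schäfer (2002) obtained strong consistency on a subclass, and Györfi and Sancetta (2014) posed the general case as an open problem. To our knowledge, three points have remained unresolved: (i) whether a universal rule exists, (ii) how much memory is compatible with learning, and (iii) whether a rate of mixing is needed.

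> *Can the conditional mean of every stationary ergodic Gaussian process be learned almost surely? If not, where is the boundary?*

Our focus on the final position follows the study of in-context learning by Azizian and Hasan (2025). They treat a dependent sequence as generated by a latent task and ask how well the posterior has identified that task at the final position. For concentration, they set the heavy variables apart and dominate the remaining symmetric terms by Gaussians. Our proofs can be described in similar terms, with the spectrum as the task. Incomplete task selection then gives the lower bounds, and Gaussian domination across frequency bands gives the upper bound.

The paper makes three contributions.

- **A negative answer.** No rule is strongly consistent for all stationary ergodic Gaussian processes (Theorem 1).
- **The exact threshold.** Memory of order $1/\log k$ already prevents learning (Theorem 2), and memory of order $o(1/\log k)$ never does.
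- **A guarantee without mixing.** One rule satisfies an almost sure error bound for every spectral measure (Theorem 3).

## 2 Related Work

**Averaged guarantees.** Györfi and Lugosi (2002) construct a rule that is consistent in the time-averaged sense for stationary ergodic Gaussian processes. Such results allow large errors on a set of times of density zero. Van Erven et al. (2008) discuss the same gap for logarithmic loss, and Morvai and Weiss (2021) survey universal prediction.

**Impossibility results.** Bailey (1976) and Ryabko (1988) modify a process in stages, waiting each time for the predictor to settle. We use this scheme too. Our modifications must shrink to zero, so each one has to stay undetected until an unusually large Gaussian value amplifies it.

**Autoregressive approximation.** An et al. (1982) and Ing and Wei (2003) study autoregressions of growing order under summability conditions. The closest results to ours are those of Schäfer (2002) and Györfi and Sancetta (2014). They prove strong consistency under conditions on the moving-average and autoregressive coefficients. Theorem 3 requires neither representation to exist.

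**Tools.** We use circulant embedding (Davies and Harte, 1987) and the classical notch filter (Nehorai, 1985). The domination step is an elementary case of the comparison principles in Šidák (1967) and Ledoux and Talagrand (1991, Ch. 4). It resembles a step of Azizian and Hasan, but we invoke none of their theorems.

| | Processes | Error | Upper bound | Lower bound |
|---|---|---|---|---|
| **This paper** | All centered stationary Gaussian | Final | ✓ | ✓ |
| Bailey; Ryabko | Binary ergodic | Final | ✗ | ✓ |
| Györfi and Lugosi | Ergodic Gaussian | Average | ✓ | ✗ |
| Schäfer; Györfi and Sancetta | Gaussian subclasses | Final | ✓ | ✗ |

*Table 1: Almost sure results. A lower bound means one that holds against every rule.*

## 3 Theoretical framework

### 3.1 Prediction setting

Throughout, $(Y_t)_{t\in\mathbb Z}$ is a real, centered, stationary Gaussian process with covariance $\gamma(t)=\int e^{it\omega}\,d\mu(\omega)$. Spectral densities are taken with respect to $d\omega/2\pi$. The process is ergodic exactly when $\mu$ has no atoms.

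A *rule* is a sequence of measurable functions $g_n:\mathbb R^n\to\mathbb R$. Its error is
$$e_n=g_n(Y_1,\dots,Y_n)-m_n .$$
The rule is *strongly consistent* for the process if $e_n\to0$ almost surely.

Let $\sigma_k^2=\operatorname{Var}(Y_{k+1}\mid Y_1,\dots,Y_k)$ and $\sigma^2=\lim_k\sigma_k^2$. The *memory profile* of the process is
$$\tau(k)=\min_{a\in\mathbb R^k,\ \|a\|_1\le k}\ \mathbb E\Big(Y_0-\sum_{j=1}^ka_jY_{-j}\Big)^2-\sigma^2 .$$
It is nonincreasing and satisfies $\tau(k)\ge\sigma_k^2-\sigma^2$. It tends to zero for every process, because each finite linear predictor is eventually feasible. The constraint on $\|a\|_1$ is discussed in §4.1.

**Example 3.1 (Bounded spectral density).** If the spectral density is bounded above and away from zero, the predictor from the infinite past has coefficients $\phi\in\ell^2$. For large $k$, $\tau(k)$ is within constant factors of $\sum_{j>k}\phi_j^2$.

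We call $\psi$ an *envelope* if it is nonincreasing, tends to zero, and satisfies $\psi(k)\ge1/k$.

### 3.2 Limits of task selection

Our first result answers the question of Györfi and Sancetta.

**Theorem 1.** *For every rule and every $\delta>0$, there is a stationary ergodic Gaussian process with $\gamma(0)=1$ and $\sum_{t\ne0}|\gamma(t)|\le\delta$ such that*
$$\limsup_{n\to\infty}|e_n|=\infty\quad\text{almost surely.}$$

For $\delta<1$, the Wiener–Lévy theorem shows that this process has absolutely summable moving-average and autoregressive coefficients. The failure therefore occurs within the classical short-memory class.

The second result measures the failure in terms of memory.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every rule, every envelope $\psi$ and every $\delta>0$, there is a stationary ergodic Gaussian process with $\tau\le\psi$ and a continuous spectral density $f$ with $\|f-1\|_\infty\le\delta$, such that almost surely*
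$$\limsup_n|e_n|\ge c\,\limsup_k\sqrt{\psi(k)\log k}
\qquad\text{and}\qquad
\limsup_n\frac{|e_n|}{\sqrt{\psi(n^2)\log n}}\ge c .$$

The proof perturbs the spectrum by random signs of size $\varepsilon$ at about $D$ frequencies. After $2D$ observations, most signs are still undetermined. They produce errors of typical size $\varepsilon$ at $D$ different times, and the largest has order $\varepsilon\sqrt{\log D}$. Both theorems are proved in Appendix A.

> **Takeaway #1:** *A slowly decaying memory leaves enough uncertainty about the task to cause large errors infinitely often.*

### 3.3 Generalization without mixing

**Theorem 3.** *Let $\alpha=1/2001$. There is a rule such that, for every centered stationary Gaussian process, almost surely for all large $n$,*
$$|e_n|\le4\sqrt{\tau(\lceil n^\alpha\rceil)\log n}+n^{-\alpha/2}.$$

A fixed filter with excess risk $\tau$ would have Gaussian errors of at most this order. A learned filter, however, depends on the data to which it is applied. Without mixing, a gap in time does not remove that dependence.

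We therefore split the spectrum into narrow bands and use a product of two filters. The first is fitted to clipped band energies, which makes it nearly deterministic. The second cancels every band with a large observed amplitude. Given the set of cancelled bands, the remaining amplitudes are independent, symmetric and dominated by Gaussians. Selecting that set from the data thus costs no union bound. The proof is in Appendix B.

> **Takeaway #2:** *Once the heavy bands are cancelled, a learned filter obeys essentially the same tail bound as a fixed one.*

### 3.4 Summary of theoretical results

**Corollary 1.**

1. *Let $\psi$ be an envelope. Some rule is strongly consistent for all stationary ergodic Gaussian processes with $\tau\le\psi$ if and only if $\psi(k)\log k\to0$. One rule works for all such $\psi$.*
2. *One rule has $e_n=o(\sqrt{\log n})$ almost surely for every stationary Gaussian process. For every rule and every positive sequence $\rho_n=o(\sqrt{\log n})$, some stationary ergodic Gaussian process has $\limsup_n|e_n|/\rho_n=\infty$ almost surely.*

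*Proof.* The positive statements follow from Theorem 3 and $\tau(k)\to0$. Necessity in part 1 is the first bound of Theorem 2. For the last claim, put $q_n=\rho_n/\sqrt{\log n}$ and
$$\psi(k)=\max\Big\{1/k,\ \sup_{n\ge\max(2,\sqrt k)}q_n\Big\}.$$
This is an envelope, and $\sqrt{\psi(n^2)\log n}/\rho_n\ge q_n^{-1/2}\to\infty$. Apply the second bound of Theorem 2. ∎

## 4 Validation on Examples

### 4.1 Spectra without deep zeros

Let $f$ be the density of the absolutely continuous part of $\mu$, and suppose that $f^{-p}$ is integrable for some $p>0$. The singular part may be arbitrary. We check that the coefficient constraint does not affect the threshold.

Let $\Phi_k$ be the unconstrained prediction-error polynomial of order $k$, so that $\int|\Phi_k|^2f\,d\omega/2\pi\le\gamma(0)$. By Hölder's inequality, $\Phi_k$ is bounded in $L^r$ uniformly in $k$, for $r=2p/(1+p)$. By Bernstein's inequality, $|\Phi_k|\ge\|\Phi_k\|_\infty/2$ on an arc of length $1/k$. Hence $\|\Phi_k\|_\infty=O(k^{1/r})$, and for some integer $C$ and all large $k$,
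$$\tau(k^C)\le\sigma_k^2-\sigma^2\le\tau(k).$$
So our rule is strongly consistent whenever $\sigma_k^2-\sigma^2=o(1/\log k)$.

### 4.2 Fractional processes

For $f(\omega)=|1-e^{i\omega}|^{-2d}$ with $|d|<1/2$, the partial autocorrelations are $d/(k-d)$ (Hosking, 1981). Thus $\sigma_k^2-\sigma^2=O(1/k)$. By §4.1 and Theorem 3, the error decays polynomially almost surely.

### 4.3 Singular spectra

Let $\mu=d\omega/2\pi+\nu$, where $\nu$ is nonzero, symmetric and atomless. Suppose its support can be covered by $x^{-o(1)}$ arcs of length $x$ as $x\to0$. The process is ergodic and $\sigma^2=1$.

The variance of $n^{-1}\sum_{t\le n}Y_t^2$ is at least a constant times $\sum_I\nu(I)^2$, where $I$ runs over a partition into arcs of length about $1/n$. This is $n^{-o(1)}$, so even the sample variance has no polynomial rate in mean square.

On the other hand, Lemma B.2 with $\eta=1/\lceil k^{1/4}\rceil$ and arcs of length $k^{-1/2}$ gives $\tau(k)\le k^{-1/4+o(1)}$. The prediction error therefore decays polynomially almost surely.

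## 5 Discussion

### 5.1 Broader implications

**Final and averaged errors.** The time-averaged error can be made to vanish on the processes of Theorem 1. Averaged guarantees for sequence models therefore do not rule out recurring large errors, even when the ideal predictor is linear.

### 5.2 Limitations

**Constants.** The exponent $\alpha$ is not optimized, and the rule is not meant for practical use. For $\psi(k)\sim\kappa/\log k$, we determine the best worst-case value of $\limsup|e_n|$ as $\sqrt\kappa$ only up to absolute constants.

**Deep spectral zeros.** Theorem 3 holds for all processes, but outside the setting of §4.1 we do not know whether $\tau(k)$ can be replaced by $\sigma_k^2-\sigma^2$.

## 6 Conclusion

The conditional mean of a stationary ergodic Gaussian process cannot be learned universally in the almost sure sense. Learning under a memory envelope is possible exactly when the envelope is $o(1/\log k)$, and it needs no mixing.

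## Appendix A. Lower bounds

Fix a rule $(g_n)$. In this appendix, $C$ and $c$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

### A.1 Preliminary lemmas

Let $\mathcal B_\delta$ be the set of even continuous functions on the circle with $\|f-1\|_\infty\le\delta$. We always take $\delta\le1/4$. Each $f\in\mathcal B_\delta$ is the spectral density of an ergodic process. We write $P_f$ for its law and $m_n^f$ for its conditional mean.

For an even bounded $h$ with Fourier coefficients $\hat h$, put
$$\Gamma_n(h)=(\hat h(s-t))_{1\le s,t\le n},\qquad\gamma_n(h)=(\hat h(t))_{1\le t\le n}.$$
Both have norm at most $\|h\|_\infty$. For $f\in\mathcal B_\delta$, the spectrum of $\Gamma_n(f)$ lies in $[1-\delta,1+\delta]$, and
$$m_n^f=\phi_n(f)\cdot z_n,\qquad\phi_n(f)=\Gamma_n(f)^{-1}\gamma_n(f),\qquad z_n=(Y_n,\dots,Y_1).$$
The same formula on $\ell^2$ gives the coefficients $\phi_\infty(f)$ of the predictor from the infinite past.

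**Lemma A.1 (Linearization).** *If $f,f+h\in\mathcal B_\delta$, then for all $n\le\infty$,*
$$\|\phi_n(f+h)-\phi_n(f)-\gamma_n(h)\|\le4\delta\|h\|_\infty .$$
*In particular, $\|\phi_n(f+h)-\phi_n(f)\|\le2\|h\|_\infty$.*

*Proof.* Since $\gamma_n(f)=\gamma_n(f-1)$, we have $\|\phi_n(f)\|\le\delta/(1-\delta)$. Moreover,
$$\phi_n(f+h)-\phi_n(f)=\Gamma_n(f+h)^{-1}\big(\gamma_n(h)-\Gamma_n(h)\phi_n(f)\big).$$
The inverse has norm at most $1/(1-\delta)$ and is within $\delta/(1-\delta)$ of the identity. Finally, $\delta/(1-\delta)+\delta/(1-\delta)^2\le4\delta$. ∎

**Lemma A.2 (Stability).** *For a finite set of times $W$ and $x>0$, the map*
$$f\mapsto P_f\Big(\max_{n\in W}|g_n-m_n^f|>x\Big)$$
*is lower semicontinuous on $\mathcal B_{1/4}$ in the uniform norm.*

*Proof.* If $f_j\to f$ uniformly, the finite-dimensional densities and the functions $m_n^{f_j}$ converge pointwise. Apply Fatou's lemma. ∎

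We also use the following published result.

**Lemma A.3 (Sudakov minoration for signs; Talagrand, 2021, §6.4).** *Let $x_1,\dots,x_D$ be vectors with $\|x_n-x_{n'}\|\ge a$ for $n\ne n'$ and $\|x_n\|_\infty\le b$. If $s$ has independent uniform signs, then*
$$\mathbb E\max_n\,s\cdot x_n\ge c\min\{a\sqrt{\log D},\ a^2/b\}.$$

### A.2 Proof of Theorem 1

**Lemma A.4 (One hidden lag).** *Let $0<2\varepsilon\le\delta\le1/36$ and $f\in\mathcal B_{\delta-2\varepsilon}$. For all $x,p>0$ and $n_0\ge1$, there are $\ell\ge1$ and a finite $W\subset[n_0,\infty)$ such that $f'(\omega)=f(\omega)+2\varepsilon\cos(\ell\omega)$ satisfies*
$$P_{f'}\Big(\max_{n\in W}|g_n-m_n^{f'}|>x\Big)>1-p .$$

*Proof.* For $n<\ell$ we have $m_n^{f'}=m_n^f$. For $n\ge\ell$, Lemma A.1 gives
$$m_n^{f'}-m_n^f=\varepsilon Y_{n+1-\ell}+r_n,$$
where under $P_{f'}$ the remainder $r_n$ is a centered Gaussian with standard deviation at most $9\delta\varepsilon\le\varepsilon/4$.

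Let $I=\{\ell,\dots,\ell+L-1\}$. With probability at least $1-2/L$, we have $\max_I|r_n|\le(\varepsilon/2)\sqrt{\log L}$. Each $Y_t$ has conditional variance at least $3/4$ given its predecessors, so
$$P_{f'}\Big(\max_{1\le t\le L}|Y_t|\le\sqrt{\log L}\Big)\le\mathbb P\big(|\mathcal N(0,3/4)|\le\sqrt{\log L}\big)^L\longrightarrow0 .$$
We can therefore fix $L$, independently of $\ell$, such that
$$P_{f'}\Big(\max_{n\in I}|m_n^{f'}-m_n^f|>2x\Big)>1-p/2.\tag{A.1}$$

Let $T\le\infty$ be the first $n\ge n_0$ with $|g_n-m_n^f|>x$. Since $\sum_\ell P_f(T\in I)\le L$, we have $P_f(T\in I)\to0$ as $\ell\to\infty$.

The event $\{T\in I\}$ depends on the first $\ell+L-1$ observations. Their covariance matrices under $f$ and $f'$ differ by $\varepsilon$ in at most $2L$ entries. Let $\lambda_j$ be the eigenvalues of $\Gamma(f)^{-1/2}\Gamma(f'-f)\Gamma(f)^{-1/2}$. They lie in $[-1/2,1/2]$, so the Kullback–Leibler divergence of the law under $f'$ from the law under $f$ is
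$$\tfrac12\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le\tfrac12\sum_j\lambda_j^2\le2L\varepsilon^2 .$$
By data processing,
$$P_{f'}(T\in I)\le\frac{2L\varepsilon^2+\log2}{\log(1/P_f(T\in I))}\longrightarrow0 .$$

Choose $\ell>n_0$ so that this is below $p/2$, and take $W=\{n_0,\dots,\ell+L-1\}$. If $T<\ell$, then $|g_T-m_T^{f'}|>x$. If $T\ge\ell+L$, then $g_n$ is within $x$ of $m_n^f$ throughout $I$, and the event in (A.1) forces an error larger than $x$. ∎

*Proof of Theorem 1.* We may assume $\delta\le1/36$. Start with $f_0=1$ and $\varepsilon_1=\delta/4$. At stage $i$, apply Lemma A.4 to $f_{i-1}$ with $\varepsilon=\varepsilon_i$, $x=n_0=i$ and $p=2^{-i}$. This gives $f_i$ and $W_i$.

By Lemma A.2, we can choose $\varepsilon_{i+1}\le\varepsilon_i/2$ so that the conclusion persists for every density in $\mathcal B_{1/4}$ within $4\varepsilon_{i+1}$ of $f_i$. The limit $f$ lies in all these neighborhoods. It has $\gamma(0)=1$ and $\sum_{t\ne0}|\gamma(t)|\le2\sum_i\varepsilon_i\le\delta$. By Borel–Cantelli, $P_f$-almost surely $\max_{W_i}|e_n|>i$ for all large $i$. ∎

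### A.3 Proof of Theorem 2

**Lemma A.5 (Many hidden signs).** *There are absolute constants $\delta_0,c_1,C>0$ with the following property. Let $D\ge2$ and $0<3\varepsilon\le\delta_0$, and let $f\in\mathcal B_{\delta_0-3\varepsilon}$ be a trigonometric polynomial of degree at most $D$. Then some even trigonometric polynomial $h$, of degree less than $4D$ and with $\|h\|_\infty\le3$, satisfies*
$$P_{f+\varepsilon h}\Big(\max_{D<n\le2D}|g_n-m_n^{f+\varepsilon h}|>c_1\varepsilon\sqrt{\log D}\Big)\ge1-C\Big(\varepsilon+\frac1{\log D}\Big).$$

*Proof.* By enlarging $C$, we may assume that $D$ is large.

**The prior.** Put $M=4D$ and $\omega_j=\pi(j-\frac12)/M$ for $1\le j\le M$. Then
$$\sum_j\cos(t\omega_j)=0\qquad\text{for }0<|t|<2M.\tag{A.2}$$
Let $\mathcal F_m(\omega)=\sum_{|t|<m}(1-|t|/m)e^{it\omega}\ge0$ be the Fejér kernel, and set $\mathcal V=2\mathcal F_{4D}-\mathcal F_{2D}$. For independent uniform signs $s_j$, define
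$$h_s(\omega)=\frac1{2M}\sum_js_j\big(\mathcal V(\omega-\omega_j)+\mathcal V(\omega+\omega_j)\big).$$
Each of the two Fejér kernels averages to $1$ over the $2M$ equally spaced points $\omega\pm\omega_j$. Hence $\|h_s\|_\infty\le3$. For $|t|\le2D$ we have $\hat{\mathcal V}(t)=1$, so $\hat h_s(t)=M^{-1}\sum_js_j\cos(t\omega_j)$.

Given $s$, let $U_j=(U_j',U_j'')$ be independent with laws $\mathcal N\big(0,(f(\omega_j)+\varepsilon s_j)I_2\big)$. Set
$$Y_t=M^{-1/2}\sum_j\big(U_j'\cos t\omega_j+U_j''\sin t\omega_j\big),\qquad1\le t\le2D.$$
By (A.2), the covariance at lag $t$ is $\hat f(t)+\varepsilon\hat h_s(t)$. Thus, given $s$, these observations have the law prescribed by $P_{f+\varepsilon h_s}$.

**Linearization.** For $D<n\le2D$, Lemma A.1 gives
$$m_n^{f+\varepsilon h_s}=m_n^f+\varepsilon\,s\cdot x_n+r_n,\qquad x_{n,j}=\frac1M\sum_{t=1}^n\cos(t\omega_j)Y_{n+1-t}.$$
Given $s$, the remainder is a centered Gaussian with standard deviation at most $14\delta_0\varepsilon$. So with probability at least $1-2/D$,
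$$\max_n|r_n|\le28\delta_0\varepsilon\sqrt{\log D}.\tag{A.3}$$

**Geometry of the vectors $x_n$.** We claim that with probability at least $1-CD^2e^{-c\sqrt D}$,
$$\|x_n-x_{n'}\|\ge\tfrac13\ \ \text{for all }n\ne n',\qquad\|x_n\|_4\le2M^{-1/4}\ \ \text{for all }n.\tag{A.4}$$
Condition on $s$, and write the observations as a linear image of a standard Gaussian vector by a map of norm at most $\sqrt{5/4}$. Pad each $z_n$ with zeros to length $2D$. By (A.2), the linear map $z_n\mapsto x_n$ is $(2M)^{-1/2}$ times an isometry.

The variable $\|z_n-z_{n'}\|$ has second moment at least $3D/2$ and is a $\sqrt5$-Lipschitz function of the standard Gaussian vector. By Gaussian concentration, it exceeds $\sqrt D$ except with probability $Ce^{-cD}$. Since $2M=8D$, this gives the first bound.

Each $x_{n,j}$ has variance at most $1/M$, so $\mathbb E\|x_n\|_4\le(3/M)^{1/4}$. This norm is $M^{-1/2}$-Lipschitz in the standard Gaussian vector. Concentration gives the second bound except with probability $e^{-c\sqrt M}$. A union bound proves the claim.

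**The posterior.** Given $U=(U_j)_j$, the signs are independent. Write $\beta_j=\mathbb E[s_j\mid U]$. Then $\mathbb E|\beta_j|$ is the total variation distance between the two possible laws of $U_j$, which is at most $C\varepsilon$.

We realize the posterior as follows. Independently for each $j$, declare $j$ *fixed* with probability $|\beta_j|$ and set $s_j=\operatorname{sgn}\beta_j$. Otherwise declare $j$ *free* and draw $s_j$ uniformly. By Markov's inequality, at most $M/24^4$ indices are fixed, except with probability $C\varepsilon$.

Condition on $U$ and on the set of free indices, and assume that this bound and (A.4) hold. By Hölder's inequality, $\|x_n\|\le2$, and the fixed coordinates of $x_n$ have norm at most $1/12$. The restrictions $\tilde x_n$ to the free coordinates are therefore $1/6$-separated.

Under this conditioning,
$$Z:=\max_n\big|\varepsilon^{-1}(g_n-m_n^f)-s\cdot x_n\big|=\max_n|y_n-\tilde s\cdot\tilde x_n|,$$
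where the $y_n$ are constants and $\tilde s$ has independent uniform signs. The symmetry $\tilde s\mapsto-\tilde s$, the triangle inequality and Lemma A.3 give
$$\mathbb EZ\ge\mathbb E\max_n|\tilde s\cdot\tilde x_n|\ge c_2\sqrt{\log D}$$
for an absolute constant $c_2>0$.

If $n_*$ attains the maximum in $Z$, changing the $j$th sign lowers $Z$ by at most $2|x_{n_*,j}|$. The Efron–Stein inequality gives $\operatorname{Var}Z\le16$. Hence $Z>(c_2/2)\sqrt{\log D}$ except with probability $C/\log D$.

Take $\delta_0=\min\{1/4,c_2/112\}$ and $c_1=c_2/4$. Together with (A.3), this proves the stated bound on average over $s$. It therefore holds for some $s$. ∎

*Proof of Theorem 2.* We may assume $\delta\le\delta_0$. We choose $k_1<k_2<\cdots$ from a sequence along which $\psi(k)\log k$ tends to its upper limit. Put
$$D_i=\lfloor\sqrt{k_i}\rfloor,\qquad\varepsilon_i=\sqrt{\psi(k_i)}/50 .$$
Starting from $f_0=1$, Lemma A.5 gives $f_i=f_{i-1}+\varepsilon_ih_i$. We take each $k_i$ in turn so large that:

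- $6\varepsilon_1\le\delta$, $\varepsilon_{i+1}\le\varepsilon_i/2$ and $D_{i+1}\ge4D_i$;
- the probability in Lemma A.5 at stage $i$ exceeds $1-2^{-i}$;
- this remains true for all densities in $\mathcal B_{1/4}$ within $6\varepsilon_{i+1}$ of $f_i$, as Lemma A.2 permits.

The limit $f$ belongs to $\mathcal B_\delta$ and satisfies $\|f-f_i\|_\infty\le6\varepsilon_{i+1}$. By Borel–Cantelli, $P_f$-almost surely for all large $i$,
$$\max_{D_i<n\le2D_i}|e_n|\ge c\sqrt{\psi(k_i)\log k_i}.$$
In this range $n\le k_i\le n^2$, so both lower bounds follow.

It remains to show that $\tau\le\psi$. Let $k_i\le k<k_{i+1}$, and expand
$$\phi_\infty(f_i)=\sum_{r\ge1}\Gamma_\infty(1-f_i)^{r-1}\gamma_\infty(f_i).$$
The $r$th term has norm at most $4^{-r}$ and is supported on the first $4D_ir$ lags. The part of $\phi_\infty(f_i)$ beyond lag $k$ thus has norm at most $2\cdot4^{-\sqrt k/4}$. If $k_1$ is large, this is at most $1/(2\sqrt k)\le\sqrt{\psi(k)}/2$. For $k<k_1$, we use $i=0$ and $\phi_\infty(f_0)=0$.

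By Lemma A.1, the part of $\phi_\infty(f)$ beyond lag $k$ has norm at most
$$\tfrac12\sqrt{\psi(k)}+12\varepsilon_{i+1}\le\tfrac34\sqrt{\psi(k)}.$$
The first $k$ coefficients have $\ell^1$ norm at most $\sqrt k\,\|\phi_\infty(f)\|\le k$, so they are feasible. Therefore $\tau(k)\le\frac54\cdot\frac9{16}\,\psi(k)\le\psi(k)$. ∎

## Appendix B. Upper bound

Let $V=\gamma(0)$, and write the spectral representation as $Y_t=\int e^{it\omega}\,d\mathcal Z(\omega)$. For $H\in L^2(\mu)$ with $H(-\omega)=\overline{H(\omega)}$, put
$$(HY)_t=\int e^{it\omega}H(\omega)\,d\mathcal Z(\omega).$$
This is a real centered Gaussian with variance $\int|H|^2d\mu$. We identify a real polynomial $A(z)$ with the function $A(e^{-i\omega})$, so that $z$ acts as the backward shift.

Let $\Psi$ be the filter for which $(\Psi Y)_t=Y_t-\mathbb E[Y_t\mid Y_s,\ s<t]$. These innovations are white noise of variance $\sigma^2\le V$ and are orthogonal to the past. Hence, for every real polynomial $A$ with constant term $1$,
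$$|\Psi|^2d\mu=\sigma^2\frac{d\omega}{2\pi},\qquad\int|A-\Psi|^2d\mu=\int|A|^2d\mu-\sigma^2.\tag{B.1}$$

### B.1 Preliminary lemmas

**Lemma B.1 (Gaussian domination after selection).** *Let $(\xi_b)$ be finitely many independent centered Gaussians with variances $v_b$. Put $\zeta_b=\xi_b/\sqrt{v_b}$, with $\zeta_b=0$ if $v_b=0$. For $u>0$, let $S=\{b:|\xi_b|>u\}$. For each set $s$ in a deterministic family $\mathcal S$, let $X_s$ be centered and jointly Gaussian with $(\xi_b)$, with*
$$\operatorname{Var}X_s\le v,\qquad\sum_{b\in s}\operatorname{Cov}(X_s,\zeta_b)^2\le\kappa .$$
*Then for all $x>0$,*
$$\mathbb P\Big(S\in\mathcal S,\ \ |X_S|>x+\Big(\kappa\sum_{b\in S}\zeta_b^2\Big)^{1/2}\Big)\le2e^{-x^2/(2v)}.$$

*Proof.* Fix $s\in\mathcal S$ with $\mathbb P(S=s)>0$. Write $X_s=\sum_bc_b\zeta_b+X'$, where $c_b=\operatorname{Cov}(X_s,\zeta_b)$. Then $X'$ is a Gaussian independent of $(\xi_b)$, and $\sum_bc_b^2+\operatorname{Var}X'\le v$. By Cauchy–Schwarz, the terms with $b\in s$ contribute at most the square root in the statement.

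Given $S=s$, the variables $\zeta_b$ with $b\notin s$ are independent and symmetric. Since $\cosh(t\zeta_b)$ is nondecreasing in $|\xi_b|$,
$$\mathbb E\big[e^{t\zeta_b}\,\big|\,|\xi_b|\le u\big]=\mathbb E\big[\cosh(t\zeta_b)\,\big|\,|\xi_b|\le u\big]\le e^{t^2/2}.$$
So $X'+\sum_{b\notin s}c_b\zeta_b$ has conditional moment generating function at most $e^{t^2v/2}$. Apply the Chernoff bound, multiply by $\mathbb P(S=s)$, and sum over $s$. ∎

**Lemma B.2 (Notch filter).** *Let $1/\eta\ge2$ be an integer, and let $\Omega\subset[0,\pi]$ have at most $J$ points. There is a real polynomial $F$ with constant term $1$ and degree at most $2J\eta^{-2}$ such that $|F|\le e^{4J\eta}$ on the circle, and*
$$|F(e^{-i\omega})|\le e^{4J\eta}\big(x/\eta+e^{-1/\eta}\big)\quad\text{whenever }\operatorname{dist}(|\omega|,\Omega)\le x.$$

*Proof.* Let $G(z)=1-\eta\sum_{j=1}^{\eta^{-2}}(1-\eta)^{j-1}z^j$. On the circle, $G$ is within $e^{-1/\eta}\le\eta$ of
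$$\frac{1-z}{1-(1-\eta)z}.$$
This fraction has modulus at most $\min\{2/(2-\eta),\,|1-z|/\eta\}$. In particular, $|G|\le1+2\eta$. Take $F(z)=\prod_{\omega'\in\Omega}G(ze^{i\omega'})\,G(ze^{-i\omega'})$. ∎

### B.2 Construction of the rule

For each power of two $N$, we learn filters from $Y_1,\dots,Y_N$ and use them at the times $N\le n<2N$. Let $k=\lfloor N^{1/2000}\rfloor$. If $k<10$, we predict zero. Otherwise we set
$$R=k^4,\quad\theta=k^{-29},\quad u=k^{-50},\quad J=k^{105},\quad\eta=k^{-107},\quad M=k^{315},\quad w=\pi/M.$$
We carry out the following steps for each *offset* $r\in\{0,\dots,R-1\}$.

**Bands.** Cut $[0,\pi]$ at the points $w\big(j+(r+\frac12)/R\big)$, $0\le j<M$. This gives $M+1$ cells $C_b$ of length at most $w$, with midpoints $\omega_b$. For $\omega\in[-\pi,\pi]$, define
$$K_b(\omega)=\mathbf 1\{|\omega|\in C_b\}\,\min\Big\{1,\ \frac{2R}{w}\operatorname{dist}(|\omega|,\text{cut points})\Big\}.$$
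These functions are even and $(2R/w)$-Lipschitz on the circle, and $K_bK_{b'}=0$ for $b\ne b'$. From their Fourier coefficients, compute the band amplitudes
$$\tilde\xi_b=\sum_{|j|<N/2}\hat K_b(j)\,Y_{N/2-j}.$$

**Clipped fit.** For $a\in\mathbb R^k$, write $A_a(z)=1-\sum_{j=1}^ka_jz^j$. Let $\tilde a$ be the unique minimizer over $\|a\|_1\le k$ of
$$\tilde Q(a)=\sum_b|A_a(e^{-i\omega_b})|^2\min(\tilde\xi_b^2,\theta)+k^{-4}\|a\|_2^2 .$$

**Cancellation.** For a set $s$ of at most $J$ cells, let $F_s$ be the filter of Lemma B.2 for $\{\omega_b:b\in s\}$. Put $\tilde S=\{b:|\tilde\xi_b|>u\}$. If $|\tilde S|>J$, set $g_n^{(r)}=0$. Otherwise set
$$g_n^{(r)}=Y_{n+1}-(A_{\tilde a}F_{\tilde S}Y)_{n+1}.$$
The polynomial $A_{\tilde a}F_{\tilde S}$ has constant term $1$ and degree at most $k+2k^{319}\le N$. So $g_n^{(r)}$ depends only on $Y_1,\dots,Y_n$.

The prediction $g_n$ is the lower median of $g_n^{(0)},\dots,g_n^{(R-1)}$.

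### B.3 Proof of Theorem 3

We may assume $V>0$. Constants in $O(\cdot)$ depend only on $V$, and $N$ is large. We repeatedly use $N^{1/4}\ge k^{500}$.

**Step 1: good offsets.** The function $1-\sum_bK_b^2$ takes values in $[0,1]$. It vanishes unless $|\omega|$ is at distance less than $w/(2R)$ from a cut point, and these regions are disjoint for different offsets. Hence at least two thirds of the offsets satisfy
$$\int\Big(1-\sum_bK_b^2\Big)d\mu\le3V/R.\tag{B.2}$$
Call these offsets *good*. It suffices to bound $|g_n^{(r)}-m_n|$ for all good offsets simultaneously, since the median then obeys the same bound.

**Step 2: the training event.** Fix a good offset and let $\xi_b=(K_bY)_{N/2}$. These Gaussians are independent because $K_bK_{b'}=0$. Their variances $v_b=\int K_b^2d\mu$ sum to at most $V$. Define $\zeta_b$ and $S$ as in Lemma B.1, and put $\bar v_b=\mathbb E\min(\xi_b^2,\theta)$. Call a cell *heavy* if $v_b>k^{-30}$.

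Each of the following statements fails with probability $O(k^{-5})$.

1. *For all $b$, $|\tilde\xi_b-\xi_b|\le N^{-1/4}$.* Cauchy–Schwarz and Parseval's identity for $K_b'$ give $\sum_{|j|\ge N/2}|\hat K_b(j)|=O(k^{319}N^{-1/2})$. The standard deviation of $\tilde\xi_b-\xi_b$ has the same bound. By Chebyshev's inequality, the total failure probability is $O(Mk^{638}N^{-1/2})=O(k^{-47})$.

2. *No $|\xi_b|$ is within $N^{-1/4}$ of $u$.* Every centered Gaussian density is $O(1/u)$ outside $[-u/2,u/2]$. The failure probability is $O(MN^{-1/4}/u)=O(k^{-135})$.

3. *Every heavy cell belongs to $S$.* There are at most $Vk^{30}$ heavy cells, and each is missed with probability at most $u/\sqrt{v_b}\le k^{-35}$.

4. *We have $|S|\le J$ and $\max_b\zeta_b^2\le k$.* This follows from $\mathbb E|S|\le V/u^2$ and the Gaussian tail bound.

5. *For $0\le t\le k$, $\big|\sum_b\cos(t\omega_b)\big(\min(\xi_b^2,\theta)-\bar v_b\big)\big|\le k^{-11}$.* Each sum has variance at most $\theta V$. Chebyshev's inequality gives total failure probability $O(k^{-6})$.

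All five statements therefore hold for all good offsets, except with probability $O(1/k)$. This is summable over powers of two. By Borel–Cantelli, they hold almost surely for all large $N$, and we assume them from now on.

Statements 1 and 2 give $\tilde S=S$. Statements 3 and 4 place $S$ in the deterministic family
$$\mathcal S=\{s:\ |s|\le J,\ s\text{ contains every heavy cell}\}.$$

**Step 3: the fit is nearly deterministic.** Let $a^\circ$ minimize
$$Q(a)=\sum_b|A_a(e^{-i\omega_b})|^2\,\bar v_b+k^{-4}\|a\|_2^2$$
over $\|a\|_1\le k$. For feasible $a$, the function $|A_a|^2$ is a cosine polynomial of degree at most $k$ whose coefficients have total size at most $(k+1)^2$. Statements 1 and 5 thus give
$$\sup_a|\tilde Q(a)-Q(a)|\le(k+1)^2\big(k^{-11}+O(MN^{-1/4})\big)=O(k^{-9}).$$
By strong convexity,
$$k^{-4}\|\tilde a-a^\circ\|_2^2\le Q(\tilde a)-Q(a^\circ)=O(k^{-9}).$$
Since $\|\cdot\|_1\le\sqrt k\,\|\cdot\|_2$, we obtain
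$$\|\tilde a-a^\circ\|_1=O(k^{-2}).\tag{B.3}$$

**Step 4: every set in $\mathcal S$ gives a good filter.** Fix $s\in\mathcal S$ and write $A^\circ=A_{a^\circ}$. By Lemma B.2, $|F_s|\le e^{4/k^2}$ everywhere, and $|F_s|=O(k^{-208})$ on the cells of $s$ and their reflections.

Split $\int|A^\circ F_s|^2d\mu$ according to
$$1=\Big(1-\sum_bK_b^2\Big)+\sum_{b\in s}K_b^2+\sum_{b\notin s}K_b^2 .$$
Since $|A^\circ|\le k+1$, the first part is $O(k^{-2})$ by (B.2), and the second is $O(k^{-414})$.

A cell outside $s$ is not heavy, so
$$0\le v_b-\bar v_b\le\mathbb E\xi_b^6/\theta^2\le15k^{-2}v_b .$$
For feasible $a$, the function $|A_a|^2$ varies by $O(k^3w)$ on a cell. The third part is therefore at most $(1+O(k^{-2}))\,Q(a^\circ)+O(k^{-2})$.

Let $a^*$ attain the minimum defining $\tau(k)$. Using $\bar v_b\le v_b$ and $\sum_bK_b^2\le1$,
$$Q(a^\circ)\le Q(a^*)\le\int|A_{a^*}|^2d\mu+O(k^{-2})=\sigma^2+\tau(k)+O(k^{-2}).$$
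Also $\sigma^2+\tau(k)\le V$, because $a=0$ is feasible. With (B.1), we conclude that
$$\int|A^\circ F_s-\Psi|^2d\mu\le\tau(k)+O(k^{-2})\qquad\text{for all }s\in\mathcal S.\tag{B.4}$$

**Step 5: evaluating the selected filter.** For any filter $H$ and time $t$, Cauchy–Schwarz gives
$$\operatorname{Cov}\big((HY)_t,\zeta_b\big)^2\le\int_{\{K_b>0\}}|H|^2d\mu .$$
By (B.1), the cells of $s\in\mathcal S$ and their reflections have $|\Psi|^2d\mu$-mass at most $VJ/M=Vk^{-210}$. Lemma B.1 therefore applies with $\kappa=O(k^{-210})$ to each of the families
$$X_s=\big((A^\circ F_s-\Psi)Y\big)_t\qquad\text{and}\qquad X_s=(F_sY)_t .$$
For the first, (B.4) gives $v=\tau(k)+O(k^{-2})$. For the second, $v=2V$. By statement 4, $\kappa\sum_{b\in S}\zeta_b^2\le\kappa Jk=O(k^{-104})$.

Take $x=\sqrt{3v\log N}$ and a union bound over good offsets and $1\le t\le2N$. The failure probability is $O(RN^{-1/2})$, which is summable over powers of two. So almost surely, for all large $N$ and all these offsets and times,
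$$\big|((A^\circ F_S-\Psi)Y)_t\big|\le\sqrt{3\tau(k)\log N}+O\big(k^{-1}\sqrt{\log N}\big),\qquad|(F_SY)_t|=O\big(\sqrt{\log N}\big).\tag{B.5}$$

**Step 6: conclusion.** Let $m_n^\infty=\mathbb E[Y_{n+1}\mid Y_t,\ t\le n]$. For $N\le n<2N$,
$$g_n^{(r)}-m_n=(m_n^\infty-m_n)-\big((A^\circ F_S-\Psi)Y\big)_{n+1}-\big((A_{\tilde a}-A^\circ)F_SY\big)_{n+1}.$$

The first term is a centered Gaussian with variance $\sigma_n^2-\sigma^2\le\tau(k)$. By Borel–Cantelli, its absolute value is eventually at most $\sqrt{3\tau(k)\log N}$. The second term is bounded in (B.5). The third is $O(k^{-2}\sqrt{\log N})$, by (B.3) and (B.5).

Taking the median, we find that almost surely, for all large $n$,
$$|e_n|\le2\sqrt{3\tau(k)\log n}+O\big(k^{-1}\sqrt{\log n}\big).$$
For large $n$ we have $k\ge\lceil n^\alpha\rceil$, and the last term is at most $n^{-\alpha/2}$. Since $\tau$ is nonincreasing and $2\sqrt3<4$, the theorem follows. ∎
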